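\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Regret of Hierarchical UCB Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hierarchical experts bandit problem, each expert selects an expert of the next layer, and the last layer plays arms. Guo, Wang and Zhu asked for the regret and the selection ranges of a general hierarchy of Upper Confidence Bound (UCB) experts. We prove that neither can be computed. Six fully connected layers of UCB experts, started with no data, can simulate any Turing machine. If the machine runs forever, the hierarchy has exactly the regret of its best bottom expert. If the machine halts, it has asymptotically the regret of its worst bottom expert, which can be larger by any prescribed factor. The rewards are deterministic and lie in $[0,1]$, and all exploration parameters exceed $2$. Hence no algorithm approximates the leading constant of the regret within any constant factor, and the elementary bound given by the worst bottom expert is, in the worst case, the best computable one.
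\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner plays one of $K$ arms in each of $n$ rounds and observes its reward. The \emph{regret} is the reward lost by not always playing the best arm. The standard strategy is UCB \cite{auer}, which adds to each empirical mean a bonus governed by a parameter $\alpha$. Its regret grows like $\ln n$, and its leading constant is well understood.

Many decisions are delegated. A client chooses a firm, the firm chooses an employee, and only the employee acts. Guo, Wang and Zhu \cite{gwz} model this by the \emph{hierarchical experts bandit problem}. They concentrate on \emph{hierarchical UCB structures}, where every expert runs UCB with its own parameter. The basic question is whether such an organization performs like its good members or like its bad ones.

They give two answers. The regret always obeys the bound of the bottom expert with the largest parameter. A second bound involves only the smallest parameter of each layer, but assumes that all other parameters are very large. Their experiments suggest that the second bound is a good guide in general, and that each expert settles on a narrow range of choices. They leave two problems open: to determine the regret of a general hierarchical UCB structure, and to compute these selection ranges.

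We show that both problems are algorithmically unsolvable. It is undecidable whether a given structure has the regret of its best or of its worst bottom expert, even under the promise that one of the two holds and that they differ by an arbitrarily large factor. This rules out every effective formula for the leading constant, and every guarantee that a simulation has run long enough.

The model leaves little room for a program. Every expert may select every node of the next layer, so there is no wiring to design. The experts of one layer see the same statistics and differ in a single number. The arms are constants, and all statistics start at zero. The control flow, the memory and the output must all be produced by the UCB rule itself.

Section \ref{sc:rel} discusses earlier work, and Section \ref{sc:pre} defines the model. Section \ref{sc:el} proves two elementary regret bounds. Section \ref{sc:main} states the main theorem and its consequences. Section \ref{sc:con} lists open questions. The complete proof is in Appendix \ref{app}.

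\section{Related Work}\label{sc:rel}

Lai and Robbins \cite{lai} proved the logarithmic lower bound for stochastic bandits, and Auer et al.\ \cite{auer} gave the finite-time analysis of UCB. The closest work to ours is \cite{gwz}, whose model we use. The upper bound in our Theorem \ref{th:el} is the deterministic form of their Theorem 3. Its proof and that of the lower bound follow their Lemma 1, which treats a single learner.

Bandit algorithms are also stacked in tree search \cite{uct,shah}, in corralling \cite{corral,arora}, and in multi-stage systems \cite{kao,hou}. These works design the learners so that a regret bound can be proved. Here the learners are given, and the task is to predict their regret.

Andrade et al.\ \cite{andrade} showed that replicator dynamics in matrix games is Turing complete. Their system runs in continuous time, with the program in a payoff matrix and the input in the initial point. They left the discrete-time case of multiplicative weights open. Our result concerns a different algorithm, which runs in discrete time from its standard initial state, and all our learners receive the same reward.

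Gamarnik \cite{gamarnik} and Gamarnik and Katz \cite{gk} proved that the stability of certain queueing systems is undecidable. We borrow from them the plan of simulating a counter machine by a fixed allocation rule. Their constructions choose the routes and priorities of the network, a freedom that our model does not offer.

\section{Preliminaries}\label{sc:pre}

\subsection{Model Setting}

There is a top strategy (layer $0$), followed by layers $1,\dots,R$ of $L_1,\dots,L_R$ experts and by $K$ arms (layer $R+1$). Experts and arms are called \emph{nodes}. In each round the top strategy selects a node of layer $1$, that node selects a node of layer $2$, and so on down to an arm. The reward of the arm is credited to every node on this path.

Each expert sees, for every node $v$ of the next layer, the number $N_v$ of earlier rounds in which $v$ was selected and the total reward $S_v$ of those rounds. In round $t$, an $\alpha$-UCB expert selects the node that maximizes
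\[
\frac{S_v}{N_v}+\sqrt{\frac{\alpha\ln t}{2N_v}} .
\]
A node with $N_v=0$ has infinite index, and ties go to the smallest label. Thus a layer of size $L$ has its node $t$ selected in round $t\le L$. In a \emph{hierarchical UCB structure}, the top strategy and all experts are of this kind, with parameters greater than $2$.

We use deterministic rewards $\mu_i\in[0,1]$ with a unique maximum $\mu^*$. A negative result for this case applies to every class of reward distributions that contains it. The arms are not assumed to be labelled in order of quality. Let $\Delta_i=\mu^*-\mu_i$, and let $N_i(n)$ be the number of plays of arm $i$ in $n$ rounds. The \emph{total regret} is $R_n^*=\sum_i\Delta_iN_i(n)$. Put
\[
H=\sum_{i:\Delta_i>0}\frac1{2\Delta_i},
\]
and let $\alpha^-$ and $\alpha^+$ be the smallest and largest parameters in layer $R$.

\subsection{Basic Facts}

A \emph{counter machine} has finitely many states and nonnegative integer counters. In each non-halting state it either increments a counter and changes state, or tests a counter. A test leads to one state if the counter is zero. Otherwise it decrements the counter and leads to another state.

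\begin{fact}[Minsky \cite{minsky}]\label{f:minsky}
Counter machines effectively simulate Turing machines. In particular, it is undecidable whether a counter machine started with zero counters halts.
\end{fact}

\section{Elementary Regret Bounds}\label{sc:el}

We first show that the regret lies between those of the best and the worst bottom expert, whatever the upper layers do.

\begin{theorem}\label{th:el}
In every hierarchical UCB structure with deterministic rewards:
\begin{enumerate}
\item[(a)] $N_i(n)\le 1+\alpha^+\ln n/(2\Delta_i^2)$ for every suboptimal arm $i$.
\item[(b)] Fix $c>0$. If a bottom expert with parameter $\alpha$ is selected in at least $cn$ of the first $n$ rounds, then $R_n^*\ge(\alpha H-o(1))\ln n$.
\end{enumerate}
Consequently,
\[
\alpha^-H\le\liminf_{n\to\infty}\frac{R_n^*}{\ln n}\le\limsup_{n\to\infty}\frac{R_n^*}{\ln n}\le\alpha^+H .
\]
\end{theorem}

\begin{proof}
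The index of the best arm exceeds $\mu^*$. So after its first play, arm $i$ is played only when $N_i<\alpha^+\ln t/(2\Delta_i^2)$. This gives (a).

By (a), for large $n$ the expert in (b) plays the best arm in some round $t\in[cn/2,n]$. The index of that arm is then $\mu^*+o(1)$. Hence $\sqrt{\alpha\ln t/(2N_i)}\le\Delta_i+o(1)$ for every $i$, which gives (b). Finally, some bottom expert is selected at least $n/L_R$ times.
\end{proof}

\section{Uncomputability of the Regret}\label{sc:main}

Our main result is that no algorithm can tell the two ends of this interval apart.

\begin{theorem}\label{th:main}
From a counter machine and a rational $\Lambda>1$, one can compute a hierarchical UCB structure with the following properties. It has $R=6$, rational deterministic rewards in $[0,1]$, and rational parameters greater than $2$. One bottom expert $f$ has parameter $\Lambda\alpha$, and all other bottom experts have parameter $\alpha$.
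\begin{enumerate}
\item[(i)] If the machine does not halt, the structure plays exactly the same sequence of arms as $\alpha$-UCB alone. In particular $R_n^*/\ln n\to\alpha H$. The expert $f$ is selected $O(\ln n)$ times and never plays the best arm.
\item[(ii)] If the machine halts, then $R_n^*/\ln n\to\Lambda\alpha H$. The expert $f$ plays the best arm $\Omega(n)$ times.
\end{enumerate}
\end{theorem}

The theorem extends to every $R\ge6$: insert, directly below the top strategy, layers consisting of one copy of it.

\begin{corollary}
The following hold for hierarchical UCB structures with six layers and rational data.
\begin{enumerate}
\item For no $\rho\ge1$ can an algorithm approximate $\lim R_n^*/\ln n$ within a factor $\rho$, even given that the limit exists.
\item Let $B$ be a computable rational function of the structure such that $\limsup R_n^*/\ln n\le B$ always holds. For every rational $\Lambda>1$ there is a structure with $R_n^*/\ln n\to\alpha^-H$ and $B\ge\alpha^+H=\Lambda\alpha^-H$.
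\item It is undecidable whether a given expert ever selects a given arm, and whether it does so infinitely often.
\item For no $\rho\ge1$ is there a computable horizon $n_0$, depending on the structure, such that $R_{n_0}^*/\ln n_0$ is within a factor $\rho$ of the limit whenever the limit exists.
\end{enumerate}
\end{corollary}

\begin{proof}
The failure of any item would contradict Fact \ref{f:minsky}. For item 1, take $\Lambda>\rho^2$. For item 2, test whether $B<\alpha^+H$. For item 3, use $f$ and the best arm. Item 4 reduces to item 1, because finitely many rounds can be simulated exactly. Indeed, comparing two indices amounts to finding the sign of $a\sqrt{\ln t}-b$ with $a,b$ algebraic, and $\ln t$ is transcendental for $t\ge2$.
\end{proof}

Items 1 and 3 answer the two problems of \cite{gwz}. Item 2 shows that a computable bound which improves on their Theorem 3 must leave out some structures, as their Theorem 4 does.

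We now outline the construction. Each layer has a \emph{hub}, which is selected in almost all rounds. Every other node is selected at a rate that is constant on the scale $\ln t$. The computation takes place in these rare rounds.

\begin{itemize}
\item Layer 1 has the same statistics as the arms. Its nodes are therefore selected exactly when the matching arms are explored, which gives a clock.
\item Layer 2 holds the program. Each of its \emph{slots} is explored periodically, with a phase fixed by its first reward.
\item Layer 3 holds the memory in the counts of its \emph{registers}. One value of the UCB parameter selects the register with the least total loss, and another selects the register with the least count. These two operations are universal.
\item Layers 4 and 5 form a watchdog timer. While the machine runs, a \emph{watchdog} expert is selected just before the hub above it would explore it. This happens only in rounds in which a worst arm is about to be played anyway.
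\item Layer 6 contains $f$, which is reached only through the watchdog and so does no harm. When the machine halts, the hub explores the watchdog at another moment, and the watchdog receives the best reward. This starts a run of selections after which the watchdog, and then $f$, keep a positive share of all rounds.
\end{itemize}

The first $K$ rounds, in which the arms are played in order, are used to bring all layers into the required state.

\section{Conclusion}\label{sc:con}

A hierarchy of UCB experts always has logarithmic regret, with a constant between those of its best and worst bottom experts when rewards are deterministic. With six layers, no algorithm can locate the constant in this interval or find the selection ranges. Exact analyses must therefore restrict the structures they treat.

We do not know the smallest depth at which the problem is undecidable. Our construction also uses exact relations between rewards and parameters. It leaves open the case of generic parameters, and the case where every arm has positive variance.

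\appendix
\section{Complete proof of Theorem \ref{th:main}}\label{app}

\subsection{Notation and basic tools}

The \emph{loss} of arm $i$ is $2\Delta_i$. Let $G_v$ be the total loss credited to node $v$. For a constant $U>0$ fixed below, define the \emph{time} $\tau=\tau(t)=(\ln t)/U$. The \emph{slope} of an $\alpha$-UCB expert is $s=\sqrt{2U\alpha}$. Such an expert maximizes
\begin{equation}\label{eq:index}
I_v=s\sqrt{\frac{\tau}{N_v}}-\frac{G_v}{N_v},
\end{equation}
which we call the index from now on. If $G_v>0$, then
\begin{equation}\label{eq:due}
I_v=\frac{G_v}{N_v}\Big(\sqrt{\tau/D}-1\Big),\qquad D=\frac{G_v^2}{s^2N_v}.
\end{equation}
We call $D$ the \emph{due time} of $v$ for slope $s$.

For two nodes $v,w$, put $y=s\sqrt{\tau/N_w}$. Direct calculation gives
\begin{equation}\label{eq:cmp}
\begin{aligned}
N_v(I_v-I_w)&=-(G_v-G_w)-\kappa\,(N_v-N_w),\\
\kappa&=\frac{\sqrt{N_v}}{\sqrt{N_v}+\sqrt{N_w}}\,y-\frac{G_w}{N_w}.
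\end{aligned}
\end{equation}
The coefficient of $y$ lies in $[1/2,1)$ when $N_v\ge N_w$.

We use one consequence repeatedly. Consider nodes with equal counts whose total losses differ by less than $1/100$. Suppose that every selection of one of them brings the same loss $\delta$, and that throughout
\begin{equation}\label{eq:cyc}
\delta+y/2-G_w/N_w>1/100 .
\end{equation}
By \eqref{eq:cmp}, a node that is one selection ahead loses to a node that is not. So these nodes are selected \emph{cyclically}, in order of increasing $G$.

The next lemma shows that a node with a large enough count keeps a positive share of the rounds forever.

\begin{lemma}\label{l:ten}
Suppose that the total loss up to round $t$ is at most $C\tau(t)$ for all $t\ge t_0\ge3$, and that all slopes are at least $\sigma$. Put $A=4C^2/\sigma^2$. Let $v$ lie in a layer of size $L$. If $N_v\ge2A\tau(t_0)$ in round $t_0$, and $t_0\ge10LA\tau(t_0)$, then $N_v\ge(t-t_0)/(5L)$ in every round $t\ge t_0$.
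\end{lemma}

\begin{proof}
While $N_v\ge A\tau$, we have $I_v\ge\frac s2\sqrt{\tau/N_v}$ for every slope $s\ge\sigma$. Hence the selected node $w$ has $N_w\le4N_v$. If this holds in all rounds of $[t_0,t)$, then
\[
t-t_0\le L(4N_v+1)\le5LN_v .
\]
It remains to check that $N_v\ge A\tau$ in round $t$. For $t\le2t_0$ this follows from $\tau(t)\le2\tau(t_0)$. For $t>2t_0$ we have $N_v\ge t/(10L)\ge A\tau(t)$, since $t/\tau(t)$ is increasing.
\end{proof}

\subsection{An ideal register machine}

Consider registers $1,\dots,d$, each holding integers $(N_r,g_r)$. For $\delta\in\{1,2\}$, define two operations of \emph{class} $\delta$:
\begin{itemize}
\item $\mathsf A_\delta$ adds $(1,\delta)$ to the first register with the least $g_r$.
\item $\mathsf B_\delta$ adds $(1,\delta)$ to the first register with the least $N_r$.
\end{itemize}
A state is \emph{level} if all $g_r$ are equal.

\begin{lemma}\label{l:word}
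From a counter machine one can compute an integer $d$ coprime to $6$, an \emph{alarm} register other than register $1$, and a word of operations with the following properties. Execute the word repeatedly, starting from equal registers.
\begin{enumerate}
\item[(a)] After each execution, the first register with the least count is register $1$ or the alarm. The alarm occurs if and only if the machine halts. We stop at its first occurrence.
\item[(b)] Each execution ends in a level state, and $\mathsf B$-operations are applied only in level states.
\item[(c)] During the first $p$ executions, the counts differ by $O(p^{1/3})$.
\item[(d)] The number of operations of each class is a multiple of $d$.
\item[(e)] Suppose that, from a level state, only the class-1 operations of the word are executed, with $\mathsf B_1$ choosing arbitrarily. The result is level and has the same differences of counts.
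\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=(N_1,\dots,N_d)$, taken modulo the all-ones vector $\mathbf 1$, and let $e_i$ be the unit vectors. We build the word from blocks that lead from level states to level states.

\emph{Constants.} Apply $d$ operations $\mathsf A$, of class $2$ in position $i$ and class $1$ elsewhere. They visit the registers in order. Then apply $\mathsf A_1$ a further $d-1$ times. The state is level again, and $-e_i$ has been added to $x$. Modulo $\mathbf 1$, every integer vector is a sum of vectors $-e_i$. So we can add any constant vector.

\emph{Conditional transfers.} Let $j$ be the first minimizer of $x$, and let $i<d$. Apply $\mathsf B_1$, then $d-1$ operations $\mathsf A$ with class $2$ only in position $i$, then $d-1$ operations $\mathsf A_1$. The middle group skips register $j$. So this block adds $-e_i$ if $j>i$, and $-e_{i+1}$ otherwise.

Similarly, apply $\mathsf B_2$, then $d-1$ operations $\mathsf A$ with class $1$ only in position $i$, then one $\mathsf A_1$. This adds $e_i$ if $j>i$, and $e_{i+1}$ otherwise. Together with constants, these blocks perform either \emph{transfer} $\pm(e_i-e_{i+1})$ exactly when $j>i$.

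Now let $r>i$. Temporarily add a large constant to all coordinates except $1$ and $r$. The condition $j>i$ then becomes $x_r<x_1$. A further temporary shift gives the condition $x_r\le x_1$. This requires a lower bound, known in advance, on all differences $x_v-x_1$. The encoding below provides one.

\emph{Guarded commands.} Store variables $z_3,\dots,z_{d-1}\ge-1$ by
\[
x_1=x_2=x_d,\qquad x_r=x_1+dz_r .
\]
Consider the command ``if $z_r=0$, add $v$ to $z$'', where $z_r\ge0$. Extend $v$ by zeros to $d$ coordinates. The vector $dv-(\sum_iv_i)\mathbf 1$ has sum zero, so it is a sum of some number $h$ of transfers. Do the following.
\begin{enumerate}
\item Repeat $h$ times: if $x_r\le x_1$, add $e_1-e_2$.
\item For each of the $h$ transfers: if $x_d<x_1$, perform it.
\item Repeat $h$ times: if $x_d<x_1$, add $e_2-e_1$.
\end{enumerate}
If $z_r>0$, nothing happens. If $z_r=0$, step 1 makes $x_1-x_d=h$. A transfer changes this difference by at most $1$, so all transfers in step 2 are performed. Their sum leaves the difference equal to $h$, and step 3 undoes step 1.

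\emph{The program.} First slow the machine down. Using extra counters, let it run an idle double loop of $k^2$ iterations after its $k$-th original step. All counters are then $O(p^{1/3})$ after $p$ steps. We may also assume that no instruction leads from a state to itself.

Use a variable for each counter $c$, and a variable $z_s$ for each state $s$, equal to $0$ if $s$ is current and $1$ otherwise. Also keep each sum $z_s+c$ as a variable. Add a start variable, an alarm variable, and unused variables to make $d$ coprime to $6$. All variables begin at $0$.

The first command is guarded by the start variable. It sets that variable to $1$ and writes the initial configuration. An increment in state $s$ is one command guarded by $z_s$. A test is a command guarded by $z_s+c$ for the zero branch, followed immediately by a command guarded by $z_s$ for the other branch. The last command is guarded by the halting state and lowers the alarm variable to $-1$.

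Until the machine halts, one pass through the list performs at least one and boundedly many steps. This proves (a), (b) and (c). Before and after a pass, the state is level and the counts agree modulo $d$. So the number of operations and the sum of their classes are both multiples of $d$, which proves (d).

Finally, if the word now has length $M_0$, append $dM_0$ operations $\mathsf A_1$. This preserves (a)--(d). In the situation of (e), the appended operations bring all $g_r$ within $1$ of each other, and (d) makes them equal. Class-1 operations preserve each $g_r-N_r$, so (e) follows.
\end{proof}

\subsection{The structure}

\paragraph{Constants.}
Let $w_1,\dots,w_{M-1}$ be the word of Lemma \ref{l:word}. Let $w_M=\mathsf B_2$, and call it the \emph{test}. Write $\delta_i$ for the class of $w_i$, and define
\[
b_i=4(3M-i)+2-\delta_i,\qquad a_i=\frac{b_i+1/2}{2\delta_iQ},\qquad a'_r=\frac{d-r}{8dQ}\quad(2\le r\le d).
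\]
Here $Q$ is a multiple of $4$, so large that the sum of all these \emph{offsets} $a_i,a'_r$ is below $1/200$. Every $a_i$ of class $1$ exceeds every $a_i$ of class $2$. Also $a_M>a'_2>\dots>a'_d$, with gaps of at least $1/(8dQ)$.

Let $\ell$ be a large integer, and let $m$ be the least integer with $m\ge\ell^4$ and $12m\equiv1\pmod d$. Put
\[
q=(d+1)^\ell,\quad J=q(q+1),\quad T=3\ell^2m,\quad U=\frac{\lceil\ln J\rceil}{T},\quad\sigma=\frac{\ell}{\sqrt T}.
\]
Unless stated otherwise, $o(1)$ refers to $\ell\to\infty$ and is uniform in the round. Implied constants depend only on the machine and $\Lambda$. All estimates below are effective, so a sufficiently large $\ell$ can be computed.

\paragraph{Experts.}
The top strategy has slope $\sqrt Q$. In layers $2$ to $6$, node $1$ is the hub.
\begin{center}
\begin{tabular}{c|c|c|l}
layer & size & hub slope & other nodes and their slopes\\\hline
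2 & $6Jm$ & $\sqrt{J/d}$ & slots: $s_A$ for type $\mathsf A$, and $2s_A$ for type $\mathsf B$\\
3 & $d+1$ & $1/2$ & registers: $1/2$ for the alarm, otherwise $1$\\
4 & $2J$ & $\sqrt J$ & gates: $2\sqrt J$ for nodes $2,\dots,J+1$, otherwise $\sqrt J$\\
5 & $2$ & $\sqrt{q/2}$ & the watchdog: $K^2$\\
6 & $q+1$ & $\sqrt Q$ & twins: $\sqrt{\Lambda Q}$ for the last node $f$, otherwise $\sqrt Q$
\end{tabular}
\end{center}
Register $r$ is node $r+1$ of layer 3. In layer 2, node $2$ carries the test and node $1+2Ji$ carries $w_i$ for $i<M$. All other slots carry $\mathsf A_2$ and are called \emph{padding}.

Let $M_\delta$ be the number of slots of class $\delta$. Since $J\equiv2$ and $L_2\equiv1\pmod d$, both $M_1$ and $M_2$ are multiples of $d$. Set
\[
\nu=\frac{4M_1+M_2}{d},\qquad\gamma=\frac{4M_1+2M_2}{d},\qquad s_A=\frac{\gamma}{\sqrt\nu}.
\]
Note that $\gamma/\nu=2-o(1)$.

\paragraph{Arms and layer 1.}
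An arm of loss $\lambda$ has reward $1-\lambda/2$. Layer 1 has $K$ nodes. We list the arms in order, each with the slope of the layer-1 node that has the same label.

\emph{Stage 1.} There are $2JT$ arms, each of loss $2$ minus an offset. The offset is $1/200$ for arm $1$, $a_M$ for arm $2$, $a'_r$ for arm $r+1$, and $a_i$ for arm $1+2Ji$ with $i<M$. All other offsets are zero. The slope is $1$ if the offset is zero, and $\sigma$ otherwise.

\emph{Stage 2.} There are $\ell L_2T$ arms of loss $7/8$, with slope $\sigma$.

\emph{Stage 3.} A \emph{$\delta$-pass} is a block of $M_\delta$ arms of loss $\delta$. Let $n_\delta$ be $\ell^2$ plus the number of earlier $\delta$-passes. First alternate $1$-passes and $2$-passes, with slope $1/2$, until $n_1=n_2=100\ell^2$. Then, until $(n_1,n_2)=(16T/3,T/3)$, append
\begin{itemize}
\item a $1$-pass with slope $0.3\sqrt{n_1/T}$ if $n_1<16n_2$;
\item a $2$-pass with slope $1.5\sqrt{n_2/T}$ if $n_1=16n_2$.
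\end{itemize}
All slopes in this stage are below $0.9$.

\emph{Stage 4.} There are $\ell^2L_2T$ arms of loss $1/8$, with slope $\sigma$. They are followed by one arm of loss $1$ with slope $1$, and finally by the best arm, of loss $0$, with slope $\sigma$. The last node of layer 1 is its hub.

All squared slopes are rational. The smallest slope is $\sigma$, and $\sigma^2/(2U)\to\infty$. So all parameters are rational and exceed $2$. Moreover $K=J\ell^{O(1)}$. Hence $\tau=(1+o(1))T$ from the end of Stage 1 to round $K$.

\begin{lemma}\label{l:mirror}
Suppose that, after round $K$, the expert $f$ is selected only in rounds in which the top strategy selects the label of an arm of loss $2$. As long as this holds, the selected node of layer 1 and the played arm have the same label. The arms are then played exactly as by a single UCB learner of slope $\sqrt Q$.
\end{lemma}

\begin{proof}
The claim is clear in the first $K$ rounds. By induction, layer 1 and the arms have identical statistics. So a bottom expert of slope $\sqrt Q$ repeats the choice of the top strategy.

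If that choice has the maximal loss $2$, its count is strictly smaller than that of every better arm. A larger slope only increases its advantage over those arms. The order among arms of equal loss does not depend on the slope. So $f$ makes the same choice.
\end{proof}

\subsection{The first rounds}

\begin{lemma}\label{l:load}
After round $K$, the pairs $(N,G)$ are as follows, where $a$ is the total offset that the node received in Stage 1.
\begin{center}
\begin{tabular}{l|l}
class-1 slot & $(16T/3,\;16T/3+\ell^2-a)$\\
class-2 slot & $(T/3,\;2T/3-a)$\\
gate & $(T,\;2T-a)$\\
watchdog & $(JT,\;2JT-a)$\\
twin & $(2qT,\;4qT-a)$
\end{tabular}
\end{center}
The registers have equal counts, and equal total losses apart from their offsets. Each slot, register, gate and twin has the offset of the arm with its label. The offset of the watchdog lies in $[a_M,1/200)$ and does not depend on $\ell$.

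From round $K+1$ until time $1.1T$, only hubs are selected in layers 2 to 6.
\end{lemma}

\begin{proof}
\emph{Stage 1.} The sizes of layers $2,\dots,6$ divide $2JT$. The quotients are
\[
\ell^2,\qquad 2JT/(d+1),\qquad T,\qquad JT,\qquad 2qT .
\]
At these counts and at the end of the stage, every expert of the preceding layer has $y\ge1/2-o(1)$. Since $(\ln t)/t$ decreases for $t\ge3$, the same bound holds earlier for a node of least count. Total offsets stay below $1/100$. By \eqref{eq:cyc}, each layer is traversed cyclically.

The hub has the largest offset, so it comes first in every cycle. The rounds $1+2Ji$ begin a cycle in layers 3 to 6, so their offsets go to the hubs of those layers. This proves the claims about offsets.

\emph{Stage 2.} The first round of this stage follows the hubs. For slope $\sigma$ in layer 1, and for the hubs of layers 2 to 5, every non-hub node $w$ of the next layer has $y\le1+o(1)$. Compare $w$ with the hub $v$ of its layer. In \eqref{eq:cmp} we have $\kappa\le-1+o(1)$ and $G_v-G_w<\frac78(N_v-N_w)$. So the hub wins in every round of the stage.

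At the end of Stage 2, the hubs have mean loss $7/8+o(1)$. This remains true during Stage 3, which has only $O(L_2T)$ rounds. Their bonuses are $o(1)$ for all slopes up to $2s_A$.

\emph{Stage 3, slots.} We claim that each $\delta$-pass selects every slot of class $\delta$ once. In the alternating part, $y\to\infty$. So a slot of least count is selected, and among these one of least $G$. At equal counts the class-1 slots have smaller $G$, in the first pass because of their offsets. This proves the claim for the alternating part.

Afterwards the class-1 slots have mean loss in $[1,1.01]$. Up to $o(1)$, the slots not yet selected in the current pass have the following indices.
\begin{center}
\begin{tabular}{c|c|c}
 & class-1 slots & class-2 slots\\\hline
$1$-pass & $\ge-0.71$ & $\le-0.8$\\
$2$-pass & $\le-0.625$ & $-0.5$
\end{tabular}
\end{center}
So the intended class beats the other class and the hub. Within that class \eqref{eq:cyc} holds, with $y=0.3+o(1)$ or $y=1.5+o(1)$. This proves the claim.

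\emph{Stage 3, lower layers.} A register has count at most $(1+o(1))\nu T/3$. So $y\ge2\sqrt3-o(1)$ for every slot. Thus the registers beat their hub, and \eqref{eq:cyc} holds. The length of each pass is a multiple of $d$, so the registers are equal again after it.

Gates have index at most $-1+o(1)$ for slopes up to $1$. The same bound holds for the watchdog and the twins, for the slope of the hub above them. So only hubs are selected in layers 4 to 6.

\emph{Stage 4.} For slope $\sigma$ and for the hub slopes, every non-hub node in layers 2 to 6 has index at most $-1+o(1)$. So the hubs are selected, and their mean loss falls to $1/8+o(1)$.

It stays at most $1/8+o(1)$ afterwards. Indeed, after round $K$ an arm is played only if its count is smaller than that of every better arm. So the mean loss of all rounds is at most the average loss of the arms, which is $1/8+o(1)$. Each hub has received a fraction $1-o(1)$ of the rounds.

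Until time $1.1T$, every slot has index at most $\sqrt{3.3}-2+o(1)<-0.18$ for slopes up to $1$. The non-hub nodes of layers 3 to 6 have index below $-0.9$ for the hub above them. Hence the hubs are also selected in the last two rounds of Stage 4, and in all later rounds until time $1.1T$.
\end{proof}

\subsection{The simulation}

A \emph{tick} is a time in $Q^{-1}\mathbb Z$.

\begin{lemma}\label{l:run}
The following hold until a test selects the alarm, and forever if none does.
\begin{enumerate}
\item[(a)] Slots are selected in \emph{bursts} at integer times. A burst contains the class-2 slots if its time is a multiple of $4$ and at least $4T/3$. It contains the class-1 slots if its time is at least $16T/3+2\ell^2$. Its slots are selected once each, in the order $w_1,\dots,w_M$, padding. Each receives a loss equal to its class.
\item[(b)] The bursts that contain both classes execute the word of Lemma \ref{l:word} on the registers, starting from equal registers, and then apply the test. The other bursts preserve the differences of counts, and any tests in them select register $1$.
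\item[(c)] Before the burst at time $4p$ with $p\ge T$, the watchdog has $(N,G)=(Jp,2Jp-a)$. The twins have equal counts, and none has larger $G$ than $f$.
\item[(d)] The hypothesis of Lemma \ref{l:mirror} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction on the rounds, starting at time $1.1T$. We also maintain that non-hub nodes are selected only in rounds of positive loss.

\emph{Step 0: hubs.} By Theorem \ref{th:el}(a), there have been $O(K\tau)$ rounds of positive loss. We have $K=J^{1+o(1)}$, $t=J^{(1+o(1))\tau/T}$, and $\tau,1/U\le t^{o(1)}$. Therefore
\begin{equation}\label{eq:size}
K\tau\le
\begin{cases}
t^{0.92}&\text{if }\tau\ge1.1T,\\
t^{0.26}&\text{if }\tau\ge3.9T,\\
t^{0.21}&\text{if }\tau\ge5T.
\end{cases}
\end{equation}
So every hub, and the best arm, has count at least $t/2$. The index of a hub lies between $-O(K\tau/t)$ and $s\sqrt{2\tau/t}$. In absolute value it is
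\begin{itemize}
\item $o(1)$ for slopes up to $2s_A$;
\item at most $t^{-0.07}$ for slopes up to $\sqrt Q$;
\item at most $t^{-0.36}$ for slopes up to $2\sqrt J$, once $\tau\ge3.9T$.
\end{itemize}
Consider a slot or gate whose due time for slope $1$ is at distance at least $1/(4Q)$ from the present. By \eqref{eq:due}, its index has absolute value $\Omega(1/\tau)$. So it beats its hub exactly when its due time has passed.

\emph{Step 1: the clock.} By Lemma \ref{l:mirror}, the arms follow UCB with slope $\sqrt Q$. An arm of loss $\lambda>0$ and count $N$ has due time $D=N\lambda^2/Q$, and is not played before then. If $D\ge1.2T$, it is played by time $D+\varepsilon$, where $\varepsilon=t^{-0.06}$. Once $\tau\ge3.9T$, we may take $\varepsilon=t^{-0.4}$.

To see this, note that after time $D+\varepsilon/2$ its index is $\Omega(\varepsilon/\tau)$, which exceeds the index of the best arm. Until it is played, all rounds then have positive loss. These rounds take time $O(K\tau/(Ut))<\varepsilon/2$.

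Thus all arms of loss $1$ are played within $\varepsilon$ of each tick $j/Q$. If $4\mid j$, so are all arms of loss $2$, and they come first. Indeed, a waiting arm of loss $2$ has exactly twice the index of a waiting arm of loss $1$, and a played arm has positive index.

The layer-1 nodes of slope $1$ correspond to one arm of loss $1$ and to more than $L_2$ arms of loss $2$. So slope $1$ is used in layer 1 only at ticks. Its first use at tick $j/Q$ has loss $2$ if $4\mid j$, and loss $1$ otherwise.

\emph{Step 2: slots.} For slope $1$, the slot of $w_i$ with count $N$ has due time
\[
4N-\frac{b_i+1/2}{Q}+o(1)\quad\text{if }\delta_i=2,\qquad
N+2\ell^2-\frac{b_i+1/2}{Q}+o(1)\quad\text{if }\delta_i=1 .
\]
The second formula uses $\ell^4/T\to0$. So the slot is selected at the tick that lies $b_i/Q$ before the time of its burst. These ticks increase with $i$. Since $4\mid b_i$ exactly when $\delta_i=2$, the slot receives loss $\delta_i$.

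A padding slot with count $p$ has due time in $[4p-1/(2Q),4p]$, so it is not selected at a tick before $4p$. Suppose that the top strategy selects a node of loss $2$ at tick $4p$. That node beats the hub of layer 1, whose total loss is zero. Hence
\begin{equation}\label{eq:race}
\sqrt{\tau/p}-2\ge\sqrt{Q\tau/t}>\sqrt{2\tau/t}.
\end{equation}
For slope $1$, a waiting padding slot has index at least the left side, and its hub has index at most the right side. So all padding slots are selected at this tick, with loss $2$.

After a selection, the due time of a slot moves to a later burst. Due times never fall below $\tau-1$. So for slopes below $0.9$, every slot has index below $-0.09$, and the other nodes of layer 1 select the hub. This proves (a).

\emph{Step 3: registers.} The count of a register is at least $(1-o(1))\nu\tau/4$, and from the first burst on it equals $(1+o(1))\nu\tau/4$. So its index is at most $-1+o(1)$ for the hub of layer 2, and at least $2-o(1)$ for a selected slot. Thus slots select registers, and the hub of layer 2 selects the hub of layer 3.

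Until the class-1 slots start, the registers are equal between bursts and are selected cyclically, by \eqref{eq:cyc}. By Lemma \ref{l:word}(d), each test in this period selects register $1$.

From then on, a class-2 slot has count $\tau/4+O(1)$, and a class-1 slot has count $\tau+O(\ell^2)$. Stage 1 had $O(\ell^2\nu)$ rounds. So the averages over the registers are
\[
\bar N=\nu\big(\tau/4+O(\ell^2)\big),\qquad\bar G=\gamma\big(\tau/4+O(\ell^2)\big).
\]
By induction and Lemma \ref{l:word}(c), individual counts and losses differ from these averages by $O(\tau^{1/3})$. Also $\ell^2\le\tau^{1/3}$. Substituting $s_A=\gamma/\sqrt\nu$ in \eqref{eq:cmp}, the two terms of $\kappa$ both equal $\gamma/\nu+O(\tau^{-2/3})$. Hence, for any two registers,
\[
|\kappa(N_v-N_w)|=O(\tau^{-1/3})<\frac1{8dQ}.
\]

Write $G_r$ as an integer $g_r$ minus the offset of register $r$. The offsets decrease with $r$, with gaps of at least $1/(8dQ)$. So slope $s_A$ selects the first register with the least $g_r$, which is operation $\mathsf A$. For slope $2s_A$ we have $\kappa=2+o(1)$. In a level state this slope selects the first register with the least count, which is operation $\mathsf B$.

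The test and the padding together consist of a multiple of $d$ class-2 operations. They start in a level state, so they give every register the same number of selections. Bursts with only class-1 slots are covered by Lemma \ref{l:word}(e). This proves (b).

\emph{Step 4: gates.} No gate is due before the burst at time $4T$. In the burst at time $4p\ge4T$, node $2$ of layer 4 has the same due time as the test slot. The test selects register $1$, which has slope $1$ and therefore selects this gate.

The other gates have due times in $[4p-1/(2Q),4p]$. More than $2J$ padding rounds pass through registers of slope $1$, so by \eqref{eq:race} all these gates are selected at tick $4p$. Each gate is thus selected once in the burst, with loss $2$. The alarm and the hub of layer 3 have slope $1/2$ and never select a gate.

\emph{Step 5: watchdog and twins.} When one of the $J$ gates of slope $2\sqrt J$ is selected, the watchdog has index $2+o(1)$ for it and is selected. So the count of the watchdog is $Jp$ before the burst, $Jp+1$ after the test, and $J(p+1)$ after the padding.

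For slope $\sqrt J$, the due time of the watchdog with count $N$ is
\begin{equation}\label{eq:dog}
\frac{(2N-a)^2}{JN}=\frac{4(N-a)+o(1)}{J}.
\end{equation}
Before the test this is $4p-(4a+o(1))/J$, which is later than the test. After the test it is at least $4p+3/J$, while the padding ends by time $4p+t^{-0.4}$. So for $\tau\ge3.9T$ the index of the watchdog is at most $-\Omega(1/(J\tau))$, which is below $-t^{-0.36}$ by \eqref{eq:size}. For $\tau<3.9T$ it is below $-0.02$. Hence nodes of slope $\sqrt J$ always select the hub of layer 5.

A twin has count $O(q\tau)$ and at least $q\tau/4$. Its index for the hub of layer 5 is therefore at most $\sqrt2-2+o(1)$, so that hub selects the hub of layer 6. The watchdog, of slope $K^2$, prefers every twin to the hub, and selects the twins cyclically by \eqref{eq:cyc}. Since $q\mid J$ and $f$ has offset zero, (c) follows.

Finally, $f$ is reached only through the watchdog, and so only in test and padding rounds. In these rounds the top strategy has selected a node of loss $2$. This proves (d) and completes the induction.
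\end{proof}

\subsection{Proof for Theorem \ref{th:main}}

\begin{proof}
Put $\alpha=Q/(2U)$. If the machine does not halt, no test selects the alarm, by Lemmas \ref{l:word} and \ref{l:run}. Lemma \ref{l:mirror} then applies forever. The expert $f$ plays only arms of loss $2$, so (i) follows from Theorem \ref{th:el}.

Suppose that the machine halts. Let $4p$ be the time of the first burst whose test selects the alarm. Then $4p\ge16T/3$, so the last bound in \eqref{eq:size} applies. The alarm selects the hub of layer 4. The watchdog therefore keeps its statistics $N_0=Jp$ and $G_0=2Jp-a$. By \eqref{eq:dog}, its due time for slope $\sqrt J$ is $D=4p-(4a+o(1))/J$.

\emph{A window with no exploration of arms.} Consider the time interval
\[
\mathcal W=[\,4p-6a/J,\;4p-2a/J\,].
\]
Between the test and $\mathcal W$, only hubs are selected in layers 2 to 6, by the estimates of Lemma \ref{l:run}.

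The losses of the arms take finitely many rational values that do not depend on $\ell$. So their due times lie in a fixed lattice, which contains $4p$. For large $\ell$, Step 1 shows that on entering $\mathcal W$ every suboptimal arm has due time at least $4p$. The same holds for every non-hub node of layer 1.

Inside $\mathcal W$, all these nodes have index at most $-\Omega(1/(J\tau))$ for slope $\sqrt Q$. Further plays of a suboptimal arm only lower its index. The hub estimates of Step 0 remain valid during the at most $\sqrt t$ exceptional rounds considered below. Hence every round in question follows the hubs down to layer 4, and every bottom expert other than $f$ plays the best arm.

Let $t_1$ be the first round in $\mathcal W$ in which the hub of layer 4 selects the watchdog. It exists and has $\tau(t_1)\le D+a/J$. Otherwise the index of the watchdog would reach $\Omega(1/(J\tau))$ and exceed that of its hub. Put $\eta=t_1^{-0.36}$. In round $t_1$ the index of the watchdog is at least $-\eta$. By \eqref{eq:due}, $\sqrt\tau\ge(1-\eta)\sqrt D$ from then on.

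\emph{A long run of selections.} We show that the watchdog is selected in $\lfloor\sqrt{t_1}\rfloor$ consecutive rounds. These take time $o(1/J)$, so they stay inside $\mathcal W$.

Suppose that it has been selected $k\ge1$ times since round $t_1$ began. Let $j$ of these rounds have reached $f$, and let $Y$ be their total loss. All other rounds have loss zero.

Every twin $w\ne f$ still has $G_w\le G_f$ and a smaller label than $f$. For slope $K^2$, the coefficient $\kappa$ in \eqref{eq:cmp} is positive when $v=f$ and $N_f\ge N_w$, because $G_w^2/N_w=O(q\tau)$. So $f$ is selected only when its count is strictly the smallest among the twins. Hence $j\le k/q$.

By Theorem \ref{th:el}(a), an arm of loss $\lambda>0$ has been played at most $\Lambda Q\tau/\lambda^2$ times after its first play. The Cauchy--Schwarz inequality gives $Y^2\le jK\Lambda Q\tau$. Also $Y\le2j$. Since $K/J=\ell^{O(1)}$ and $q=(d+1)^\ell$,
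\[
N_0\Big(\frac{2Y}{G_0}+\frac{Y^2}{G_0^2}\Big)=O\Big(\frac kq\cdot\frac KJ\Big)\le\frac k2 .
\]
With $N=N_0+k$, this says that
\[
\frac{(G_0+Y)^2}{N}\le JD\Big(1-\frac{k}{2N}\Big).
\]
By \eqref{eq:index}, the index of the watchdog for slope $\sqrt J$ is therefore at least
\[
\sqrt{\frac{JD}{N}}\Big(\frac{k}{4N}-\eta\Big).
\]
We have $N_0\le t_1^{0.21}$ and $JD=(4-o(1))N_0$. So this bound is at least $t_1^{-0.22}$ for $k\le N_0$, and at least $t_1^{-0.26}$ for $N_0<k\le\sqrt{t_1}$. In both cases it exceeds $\eta$, and the watchdog is selected again.

\emph{A positive share of the rounds.} By Theorem \ref{th:el}(a), the total loss is at most $C\tau$ in every later round, with $C=O(K)$. In Lemma \ref{l:ten} we may thus take $A=O(K^2T)$. At the end of the run, $A\tau\le t_1^{0.43}$, while the watchdog has count at least $\sqrt{t_1}$. Its layer has size $2$, so Lemma \ref{l:ten} applies. The watchdog is selected $\Omega(n)$ times in $n$ rounds.

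Now fix $\ell$, large enough also that $K^4\ge10A$, and let $t\to\infty$. Since the watchdog is selected $\Omega(n)$ times, there is an infinite sequence of rounds in which it selects a node $w$ with $N_w/\tau\to\infty$. In these rounds $I_f\le I_w\le K^2\sqrt{\tau/N_w}\to0$. As $G_f/N_f\le2$, we eventually have
\[
N_f\ge K^4\tau/5\ge2A\tau .
\]
Apply Lemma \ref{l:ten} to $f$ at a sufficiently late round of this sequence. It shows that $f$ is selected $\Omega(n)$ times. Both parts of Theorem \ref{th:el} now apply with parameter $\Lambda\alpha$. They give $R_n^*/\ln n\to\Lambda\alpha H$, and show that $f$ plays the best arm in all but $O(\ln n)$ of its rounds. This proves (ii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{corral} A.~Agarwal, H.~Luo, B.~Neyshabur and R.~E.~Schapire. Corralling a band of bandit algorithms. COLT, 2017.
\bibitem{andrade} G.~P.~Andrade, R.~Frongillo and G.~Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.
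\bibitem{arora} R.~Arora, T.~V.~Marinov and M.~Mohri. Corralling stochastic bandit algorithms. AISTATS, 2021.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47:235--256, 2002.
\bibitem{gamarnik} D.~Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. \emph{Mathematics of Operations Research} 27(2):272--293, 2002.
\bibitem{gk} D.~Gamarnik and D.~Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. \emph{Annals of Applied Probability} 19(5):2008--2037, 2009.
\bibitem{gwz} Q.~Guo, S.~Wang and J.~Zhu. Regret analysis for hierarchical experts bandit problem. arXiv:2208.05622, 2022.
\bibitem{hou} I.-H.~Hou. Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback. MobiHoc, 2024.
\bibitem{kao} H.~Kao, C.-Y.~Wei and V.~Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. arXiv:2111.00781, 2021.
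\bibitem{uct} L.~Kocsis and C.~Szepesv\'ari. Bandit based Monte-Carlo planning. ECML, 2006.
\bibitem{lai} T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics} 6:4--22, 1985.
\bibitem{minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{shah} D.~Shah, Q.~Xie and Z.~Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213, 2019.
\end{thebibliography}

\end{document}
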